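# When can the split common null point problem in a reflexive Banach space be accelerated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang (J. Inequal. Appl. 2019) added inertia to a self-adaptive method for the split common null point problem between a Hilbert space and a Banach space. We determine when the classical residual rate $n^{-1/2}$ for this problem can be improved. Let $E$ be reflexive and let $\mathcal T$ be a bounded family of operators from a Hilbert space into $E$. We consider problems with a solution in the unit ball, and deterministic algorithms that evaluate the metric resolvent $n$ times, at points of a bounded set and with parameters of their choice. We prove that the best worst-case residual $\varepsilon_n$ satisfies $\sqrt n\,\varepsilon_n\to\omega(\mathcal T)$, where $\omega(\mathcal T)$ measures the noncompactness of the adjoint images of thin slices of the dual ball. A single inertial self-adaptive algorithm attains this limit without prior knowledge of the operator or of the geometry of $E$, while the lower bound holds even if the operator is known. For an infinite-dimensional Hilbert space, uniform smoothness of $E$ is sufficient but not necessary for a rate $o(n^{-1/2})$ over all operators of norm at most one. Some equivalent norm allows such a rate if and only if $E$ is superreflexive.

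**MSC:** 47H05; 47J25; 46B20; 90C25; 90C60

**Keywords:** Split common null point problem; Inertial technique; Self-adaptive step size; Oracle complexity; Superreflexivity

## 1 Introduction

Let $H$ be a real Hilbert space, $E$ a real Banach space and $T:H\to E$ a bounded linear operator. Given maximal monotone operators $A:H\to2^H$ and $B:E\to2^{E^*}$, the split common null point problem (SCNPP) is to

$$\text{find } x^*\in H \text{ such that } 0\in Ax^* \text{ and } 0\in B(Tx^*). \tag{1.1}$$

When $A$ and $B$ are the normal cone operators of closed convex sets $C$ and $Q$, this is the split feasibility problem.

Byrne, Censor, Gibali and Reich [2] introduced (1.1) for two Hilbert spaces. Takahashi [3], Alofi et al. [4] and Suantai et al. [5] treated Banach spaces $E$. Their methods use the resolvent $J_r^A$ and the vector

$$F(x)=T^*J(I-Q_\mu^B)Tx,$$

where $J$ is the duality mapping and $Q^B_\mu$ is the metric resolvent. Tang [1] combined the self-adaptive step of López et al. [6] with the inertia of Alvarez and Attouch [7]:

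$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=J_r^A\bigl(w_n-\lambda_nF(w_n)\bigr). \tag{1.2}$$

Here $\lambda_n$ is computed without $\|T\|$, and $E$ is assumed uniformly convex and 2-uniformly smooth.

The purpose of inertia is speed, but [1] gives no rate. The benchmark is $n^{-1/2}$. For example, with $A=0$ and no inertia, the estimate (3.7) of [1] bounds the smallest of the first $n$ residuals $\|(I-Q_\mu^B)Tx_k\|$ by $O(n^{-1/2})$.

Two extreme cases follow from convex optimization.

- For feasibility problems in a $q$-uniformly smooth space, $\operatorname{dist}(Tx,Q)^q$ has a Hölder continuous gradient. The universal methods of Nesterov [8], Lan [9] and Deng, Lan and Lin [10] then give the residual $O(n^{1/q-3/2})$; see also [11].
- For general Lipschitz convex functions, the rate $n^{-1/2}$ cannot be improved [12, 13].

Neither fact decides the matter for a given norm or a given operator. This leads to the following question.

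**Question 1.1** For which spaces $E$ and operators $T$ can (1.1) be solved at a rate better than $n^{-1/2}$? Does prior knowledge of $T$ change the answer?

We answer it for all reflexive spaces, for deterministic algorithms whose evaluation points stay bounded and whose resolvent parameters are unrestricted. For every bounded family $\mathcal T$ of operators, possibly a single one, the optimal residual satisfies

$$\lim_{n\to\infty}\sqrt n\,\varepsilon_n(\mathcal T)=\omega(\mathcal T), \tag{1.3}$$

where $\omega(\mathcal T)$ is the geometric constant defined in (2.2). The same inertial algorithm attains the limit for every $E$ and $\mathcal T$.

The resulting criterion is not uniform smoothness. For instance, the nonsmooth norm $\|\cdot\|_q+\|\cdot\|_\infty$ on $\ell_q$, $1<q<\infty$, allows acceleration over all operators from $\ell_2$ of norm at most one exactly when $q<2$.

Several ingredients come from earlier work.

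- The coupling of inertia with cutting planes comes from accelerated bundle and Polyak methods [9, 10].
- The variable metric is a form of Shor's space dilation [15], which we analyze with the determinant estimate used in [16]. A different combination of subgradient and ellipsoid steps is given in [17].
- The lower bound adapts the resisting oracle of Nemirovsky and Yudin [12]; see [14] for its smooth version.
- The link with superreflexivity uses a construction of Brunel and Sucheston [19].

To our knowledge, formula (1.3) and the resulting criterion are new.

Section 2 contains definitions and tools. Section 3 presents the algorithm and proves (1.3). Section 4 applies it to split minimization and to the geometry of $E$, and Section 5 gives examples.

## 2 Preliminaries

Throughout, $E\ne\{0\}$ is reflexive. It need not be smooth or strictly convex. Its duality mapping is

$$Jx=\{y\in E^*:\langle x,y\rangle=\|x\|^2=\|y\|^2\},$$

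and $J_r^A=(I+rA)^{-1}$.

**Theorem 2.1** (Rockafellar; see [18]) *Let $B:E\to2^{E^*}$ be maximal monotone. For every $p\in E$ and $\mu>0$ there is a pair $(q,j)$ with*

$$j\in J(p-q)\cap\mu Bq. \tag{2.1}$$

We call $(q,j)$ a *reply* to the *query* $(p,\mu)$. If $E$ is smooth and strictly convex, the only reply is $q=Q_\mu^Bp$, $j=J(p-q)$. If $B$ is the normal cone operator $N_Q$, then $q$ is a point of $Q$ nearest to $p$, and $\mu$ plays no role.

**Lemma 2.2** *The number $e_\mu^B(p)=\|p-q\|$ does not depend on the reply, and it is nondecreasing in $\mu$.*

*Proof* Let $(q,j)$ and $(q',j')$ be replies for $\mu\le\mu'$. Put $d=\|p-q\|$ and $d'=\|p-q'\|$. By monotonicity,

$$0\le\langle q-q',\,j/\mu-j'/\mu'\rangle\le-(d-d')(d/\mu-d'/\mu').$$

This excludes $d>d'$, which proves both assertions. □

For a unit vector $u\in E$ and $\delta>0$, define the slice

$$S(u,\delta)=\{y\in E^*:\|y\|\le1,\ \langle u,y\rangle\ge1-\delta\}.$$

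The Kolmogorov widths of a bounded subset $K$ of a Hilbert space are

$$\operatorname{wid}_m(K)=\inf_{\dim V\le m}\ \sup_{g\in K}\operatorname{dist}(g,V),$$

where $V$ runs over linear subspaces. Let $\mathcal T$ be a nonempty family of operators $H\to E$ with $L=\sup_{T\in\mathcal T}\|T\|<\infty$. Put

$$\omega_{\mathcal T}(m,\delta)=\sup_{T\in\mathcal T,\ \|u\|=1}\operatorname{wid}_m\bigl(T^*S(u,\delta)\bigr),\qquad \omega(\mathcal T)=\inf_{m,\delta}\omega_{\mathcal T}(m,\delta). \tag{2.2}$$

These numbers lie in $[0,L]$. By monotonicity in $m$ and $\delta$, the infimum is also the limit as $m\to\infty$ and $\delta\to0$.

**Lemma 2.3** *Let $0<\eta<\omega(\mathcal T)$, $m\in\mathbb N$ and $\delta,\zeta>0$. There are $T\in\mathcal T$, a unit vector $u$, functionals $\phi_1,\dots,\phi_m\in S(u,\delta)$ and real numbers $a\ge\eta^2$ and $b$ such that*

$$\bigl|\langle T^*\phi_i,T^*\phi_l\rangle-b-a\mathbf 1_{\{i=l\}}\bigr|\le\zeta\qquad(1\le i,l\le m). \tag{2.3}$$

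*Proof* Fix $\eta'\in(\eta,\omega(\mathcal T))$. By increasing $m$ and decreasing $\zeta$, we may assume that $(\eta'^2-4\zeta)(m-1)/m\ge\eta^2$.

For any $M$ there are $T$ and $u$ with $\operatorname{wid}_M(T^*S(u,\delta))>\eta'$. We can therefore choose $M$ elements of $T^*S(u,\delta)$, each at distance greater than $\eta'$ from the span of its predecessors. Their inner products lie in $[-L^2,L^2]$. For large $M$, the pigeonhole principle and Ramsey's theorem give a subsequence of length $m$ that satisfies (2.3) for some $a$ and $b$. Then

$$\eta'^2\le\Bigl\|T^*\phi_m-\frac1{m-1}\sum_{i<m}T^*\phi_i\Bigr\|^2\le\frac{am}{m-1}+4\zeta,$$

so $a\ge\eta^2$. □

We use three classical facts.

- A space is uniformly smooth if and only if $\sup_u\operatorname{diam}S(u,\delta)\to0$ as $\delta\to0$ [21].
- A space is superreflexive if and only if it has an equivalent uniformly smooth norm [21, 22].
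- An $\ell_2$-sum of spaces with a common modulus of uniform convexity is uniformly convex [23]. By duality, the same holds for uniform smoothness.

**Theorem 2.4** (Brunel and Sucheston [19]; this formulation is also proved in [20]) *If $E$ is not superreflexive, there is a norm $\nu$ on the finitely supported real sequences with the following properties.*

1. *Inserting zeros does not change $\nu$.*
2. *Replacing two adjacent entries by their sum does not increase $\nu$.*
3. *Every finite-dimensional subspace embeds in $E$ with distortion arbitrarily close to $1$.*

## 3 Main results

Let $\Omega$ be the solution set of (1.1). We measure accuracy by

$$\operatorname{res}(x)=\|T\|\,\|x-J_1^Ax\|+e_1^B(Tx).$$

For a feasibility problem this equals $\|T\|\operatorname{dist}(x,C)+\operatorname{dist}(Tx,Q)$.

Let $\mathcal P(\mathcal T)$ be the class of problems (1.1) with $T\in\mathcal T$ that have a solution of norm at most $1$. An *$n$-step algorithm* is a deterministic rule that makes $n$ successive queries $(p_k,\mu_k)\in E\times(0,\infty)$ and then returns a point $x\in H$. It may use complete knowledge of $E$, $T$ and $A$, but it learns about $B$ only through the replies.

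The algorithm is *bounded* if there is $\Lambda<\infty$ such that $\|p_k\|\le\Lambda$ in all its runs on $\mathcal P(\mathcal T)$. The bound may depend on $n$ in any way. Define

$$\varepsilon_n(\mathcal T)=\inf\ \sup\ \operatorname{res}(x).$$

The infimum is over bounded $n$-step algorithms, and the supremum is over problems in $\mathcal P(\mathcal T)$ and admissible replies.

### 3.1 Algorithm

**Algorithm 3.1** Choose a budget $n\ge2$ and $x_0\in H$. Set

$$\theta=n^{1/50},\qquad \alpha=\theta^{-5},\qquad \mu_k=n^{\,n-k}.$$

To *evaluate* at $w_k$ means to compute $a_k=J^A_{\mu_k}w_k$, a reply $(q_k,j_k)$ to $(Tw_k,\mu_k)$, and

$$d_k=\bigl(\theta^2\|w_k-a_k\|^2+\|Tw_k-q_k\|^2\bigr)^{1/2},\qquad g_k=\frac{\theta^2(w_k-a_k)+T^*j_k}{d_k}\quad(\text{if } d_k>0).$$

Evaluate at $w_0=x_0$, and set $x=z=x_0$, $D=d_0$ and $G=I$.

*Iterative Step.* For $k=1,\dots,n-1$, evaluate at $w_k=x+\alpha(z-x)$.

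- If $d_k\le(1-\theta^{-6})D$, make an *inertial step*: set $x:=w_k$ and $D:=d_k$.
- Otherwise compute $\ell_k=d_k+\langle g_k,z-w_k\rangle$. If $\ell_k>0$, make a *correction*: with $v=g_k/\ell_k$ and $h=\langle v,G^{-1}v\rangle^{-1/2}$, set

$$z:=z-h^2G^{-1}v,\qquad G:=G+\frac{2h^3}{\theta}\,v\otimes v. \tag{3.1}$$

*Stop Criterion.* After step $n-1$, return $x$.

Here $v\otimes v$ is the operator $w\mapsto\langle w,v\rangle v$. The update of $z$ is a self-adaptive Polyak step in the metric $G$.

After an inertial step from $x^{\rm old}$ to $x$, the next evaluation point is $x+(1-\alpha)(x-x^{\rm old})$. So the inertia has the same form as in (1.2), with a coefficient close to $1$.

### 3.2 Convergence analysis for Algorithm 3.1

In the space $H\oplus_2E$, put

$$\hat Tw=(\theta w,Tw),\qquad \hat q_k=(\theta a_k,q_k),\qquad \hat j_k=(\theta(w_k-a_k),j_k).$$

Then $\hat j_k\in J(\hat Tw_k-\hat q_k)$ and $\|\hat j_k\|=d_k$. For $x^*\in\Omega$, the monotonicity of $A$ and $B$ gives

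$$\langle\hat q_k-\hat Tx^*,\hat j_k\rangle\ge0,\qquad \langle\hat q_i-\hat q_k,\ \hat j_i/\mu_i-\hat j_k/\mu_k\rangle\ge0. \tag{3.2}$$

When $d_k>0$, let $y_k=\hat j_k/d_k$, so that $g_k=\hat T^*y_k$. The affine function $\psi_k(w)=\langle\hat Tw-\hat q_k,y_k\rangle$ has gradient $g_k$ and satisfies

$$\psi_k(w_k)=d_k,\qquad \psi_k(z)=\ell_k,\qquad \psi_k(x^*)\le0. \tag{3.3}$$

In particular, $\langle v,z-x^*\rangle\ge1$ at every correction. Hence $v\neq0$, and (3.1) is well defined.

**Lemma 3.2** *Let $x^*\in\Omega$ and $\|x_0-x^*\|\le R\le\theta$. Then all the points $x$, $z$ and $w_k$ lie within distance $R$ of $x^*$.*

*Suppose also that there are $N\ge1$ corrections, and that their vectors satisfy $\|v_i\|\le K$ and $\operatorname{dist}(v_i,V)\le\xi$ for a subspace $V$ of dimension at most $s$. Then, with $b=2/(\theta K)$,*

$$N\le R^2(1+b)\Bigl(\xi^2+\frac{sK^2}{\sqrt{Nb}}\Bigr). \tag{3.4}$$

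*Proof* Put $W=\langle z-x^*,G(z-x^*)\rangle$. Initially $W\le R^2$. At a correction let $t=\langle v,z-x^*\rangle-1\ge0$. Expanding (3.1), the new value of $W$ is

$$W^+=W-h^2-2h^2t+\frac{2h^3t^2}{\theta}.$$

By the Cauchy–Schwarz inequality and induction, $ht\le\sqrt W\le\theta$. Therefore $W^+\le W-h^2$, and

$$\sum_i h_i^2\le R^2.$$

Since $G\succeq I$, we also have $\|z-x^*\|\le R$. The points $x$ and $w_k$ are convex combinations of values of $z$, so the first assertion follows.

Next, $h_i\ge1/K$. With $\beta=b/K^2$, the metric used in the $i$th correction therefore dominates

$$G_i=I+\beta\sum_{l<i}v_l\otimes v_l.$$

Put $t_i=\beta\langle v_i,G_i^{-1}v_i\rangle$. Then $\beta h_i^{-2}\le t_i\le b$, and so $t_i\le(1+b)\log(1+t_i)$.

Work in the finite-dimensional span of $V$ and the $v_i$. There we have $\prod_i(1+t_i)=\det G_{N+1}$. Apply Hadamard's inequality in an orthonormal basis that extends one of $V$. It gives

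$$\log\det G_{N+1}\le s\log(1+Nb)+\beta N\xi^2\le s\sqrt{Nb}+\beta N\xi^2.$$

Consequently,

$$\sum_i h_i^{-2}\le(1+b)\Bigl(N\xi^2+sK^2\sqrt{N/b}\Bigr).$$

Now (3.4) follows from $N^2\le\sum_i h_i^2\sum_i h_i^{-2}$. □

**Theorem 3.3** *Let $T\in\mathcal T$, and suppose that $\Omega$ contains a point within distance $R>0$ of $x_0$. There are constants $c$ and $n_0$, depending only on $L$ and $R$, such that for $n\ge n_0$ the output of Algorithm 3.1 satisfies*

$$\sqrt n\,\operatorname{res}(x)\le R\,\omega_{\mathcal T}\bigl(\lfloor\theta\rfloor,2/\theta\bigr)+c\,n^{-1/100}. \tag{3.5}$$

*Proof* All implied constants depend only on $L$ and $R$. We take $n$ large, and in particular $\theta\ge\max\{8,L,R\}$. Then $\|\hat T\|\le2\theta$.

Let $\eta=\omega_{\mathcal T}(\lfloor\theta\rfloor,2/\theta)$, and let $\epsilon$ be the final value of $D$. By Lemma 2.2, $\operatorname{res}(x)\le(1+L/\theta)\epsilon$. It therefore suffices to prove

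$$\sqrt n\,\epsilon\le R\eta+O(\theta^{-1/2}). \tag{3.6}$$

We may assume that $\epsilon\ge(\theta n)^{-1/2}$.

*Step 1. There are few inertial steps.* Let $x^*\in\Omega$ satisfy $\|x_0-x^*\|\le R$. By (3.3) and Lemma 3.2,

$$d_k\le2\theta R,\qquad \|\hat q_k-\hat Tx^*\|\le4\theta R.$$

Each inertial step multiplies $D$ by at most $1-\theta^{-6}$. Their number is therefore at most $\theta^6\log(2\theta R/\epsilon)\le\theta^7$.

*Step 2. Every other step is a correction.* Consider a step $k$ that is not inertial. At that moment $x=w_i$ for some $i<k$. Moreover, $D=d_i\ge\epsilon$ and $d_k>D/2$. Put

$$u=(\hat Tw_i-\hat q_i)/D,\qquad \Delta=1-\langle u,y_k\rangle\ge0.$$

Since $\mu_k/\mu_i\le1/n$, the second inequality in (3.2) gives

$$\langle\hat q_i-\hat q_k,y_k\rangle\le\frac{\mu_kd_i}{\mu_id_k}\,\|\hat q_i-\hat q_k\|\le\frac{16\theta R}{n}\le\theta^{-6}D.$$

Hence $\psi_k(x)\le D(1-\Delta+\theta^{-6})$. On the other hand,

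$$(1-\alpha)\psi_k(x)+\alpha\ell_k=d_k>(1-\theta^{-6})D.$$

Combining these two inequalities, we obtain

$$\ell_k\ge\epsilon\Bigl(1-\frac2\theta+\frac{\Delta}{2\alpha}\Bigr). \tag{3.7}$$

Thus the step is a correction, and $\|v\|\le K:=4\theta/\epsilon$.

*Step 3. The correction vectors lie near a subspace of small dimension.* Write $u=(u_1,u_2)$. If $u_2\ne0$, choose a subspace of dimension at most $\theta$ that lies within $\eta+1/\theta$ of every point of $T^*S(u_2/\|u_2\|,2/\theta)$. If $u_2=0$, take the zero subspace. Let $V_i$ be the span of this subspace and $u_1$. It depends on $i$ but not on $k$. We claim that

$$\operatorname{dist}(v,V_i)\le\xi:=\bigl(\eta+O(\theta^{-1/2})\bigr)/\epsilon. \tag{3.8}$$

If $\Delta\ge\theta^{-3}$, then (3.7) gives $\ell_k\ge\epsilon\theta^2/2$. So $\|v\|\le4/(\theta\epsilon)$, and (3.8) holds.

Suppose that $\Delta<\theta^{-3}$, and write $y_k=(y',y'')$. Both $u$ and $y_k$ have norm one, so

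$$2\Delta=\|y'-u_1\|^2+(\|y''\|-\|u_2\|)^2+2\bigl(\|y''\|\|u_2\|-\langle u_2,y''\rangle\bigr). \tag{3.9}$$

The three terms on the right are nonnegative. The first shows that $\theta y'$ is within $\sqrt{2/\theta}$ of $V_i$.

If $\|y''\|\le1/\theta$, then $\|T^*y''\|\le L/\theta$. Otherwise the second term gives $\|u_2\|\ge1/(2\theta)$, and the third then gives

$$y''/\|y''\|\in S\bigl(u_2/\|u_2\|,\,2/\theta\bigr).$$

In that case $\operatorname{dist}(T^*y'',V_i)\le\eta+1/\theta$.

In both cases $g_k=\theta y'+T^*y''$ is within $\eta+O(\theta^{-1/2})$ of $V_i$. Dividing by $\ell_k$ and using (3.7) proves (3.8).

*Step 4. Conclusion.* By Step 1, the sum $V$ of all the spaces $V_i$ has dimension $s=O(\theta^8)$. The number of corrections satisfies $N\ge n-1-\theta^7\ge(1-1/\theta)n$. In Lemma 3.2 we have

$$b=\frac{\epsilon}{2\theta^2}\le\frac R\theta,\qquad Nb\ge\tfrac14\theta^{45/2}.$$

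Multiplying (3.4) by $\epsilon^2$ yields

$$N\epsilon^2\le R^2(1+R/\theta)\Bigl[\bigl(\eta+O(\theta^{-1/2})\bigr)^2+O\bigl(\theta^{10-45/4}\bigr)\Bigr].$$

Since $\eta\le L$, this implies (3.6). □

### 3.3 Lower bound and the exact asymptotic rate

**Theorem 3.4** *For every $n\ge1$,*

$$\varepsilon_n(\mathcal T)\ge\frac{\omega(\mathcal T)}{\sqrt{n+1}}.$$

*The bound holds already for split feasibility problems.*

*Proof* We may assume that $\omega(\mathcal T)>0$. Fix an $n$-step algorithm with bound $\Lambda$, and numbers $0<\eta<\omega(\mathcal T)$ and $0<\gamma<1/2$. Put $N=n+1$ and choose an integer $m\ge N/\gamma$. Apply Lemma 2.3 with

$$\zeta=\min\Bigl\{\frac{\eta^2}{4m},\frac{\gamma\eta}{2\sqrt N}\Bigr\},\qquad \delta=\min\Bigl\{\frac12,\frac{\gamma^2}{2m(\Lambda+L)}\Bigr\}.$$

With the resulting $T$, $u$ and $\phi_i$, define

$$\bar\phi=\frac1m\sum_i\phi_i,\qquad y_i=(1-\gamma)\phi_i+\gamma\bar\phi,\qquad \sigma=\frac{(1-\gamma)^2\eta}{\sqrt N},$$

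$$C=\{x\in H:\|x\|\le1,\ \langle Tx,\bar\phi\rangle\ge-\gamma\}.$$

We reveal $T$ and $A=N_C$ to the algorithm. For distinct indices $i_1,\dots,i_N$, put

$$Q_k=\{q\in E:\langle q,y_{i_l}\rangle+\sigma-l\gamma\le0\ \text{ for } l\le k\},\qquad Q=Q_N,\qquad B=N_Q.$$

*Step 1. Every choice of indices gives a problem in $\mathcal P(\mathcal T)$.* Let $c_i=1-N/m$ for the chosen indices, and let $c_i=-N/m$ for the others. Then

$$\sum c_i=0,\qquad \sum|c_i|\le2N,\qquad \sum c_i^2=N(1-N/m).$$

Put $x^*=-(aN)^{-1/2}\sum c_iT^*\phi_i$. By (2.3),

$$\|x^*\|^2\le1-\frac Nm+\frac{4N\zeta}a\le1,\qquad \bigl|\langle Tx^*,\phi_i\rangle+c_i\sqrt{a/N}\bigr|\le\gamma.$$

Averaging the second inequality over $i$ gives $|\langle Tx^*,\bar\phi\rangle|\le\gamma$, so $x^*\in C$. For each chosen index we get $\langle Tx^*,y_i\rangle\le-\sigma+\gamma$, so $Tx^*\in Q$.

*Step 2. The indices can be chosen during the run.* At the query $p_k$, let $i_k$ maximize $\langle p_k,y_i\rangle$ among the unused indices. Give a reply $(q,j)$ for the operator $N_{Q_k}$.

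We show that this reply is valid for $N_Q$, however the later indices are chosen. Since $Q\subset Q_k$, it suffices to show that $q\in Q$. By induction the earlier replies are valid, so Step 1 and boundedness give $\|p_k\|\le\Lambda$. Put

$$t=\max_{l\le k}\bigl(\langle p_k,y_{i_l}\rangle+\sigma-l\gamma\bigr)\le\Lambda+L.$$

By the choice of $i_k$,

$$\langle p_k,y_{i_l}\rangle+\sigma-l\gamma\le t-\gamma\qquad(l>k). \tag{3.10}$$

If $t\le0$, then $q=p_k\in Q$.

Suppose that $t>0$, and put $r=p_k-q$. All the $y_i$ lie in $S(u,\delta)$, so $p_k-tu/(1-\delta)\in Q_k$. Hence $\|r\|\le(1+2\delta)t$.

For an index $l$ that attains the maximum defining $t$, we have $\langle r,y_{i_l}\rangle\ge t$. In particular, $\|r\|\ge t$. The functional $y_{i_l}$ is a convex combination of all the $\phi_i$, with every weight at least $\gamma/m$. Therefore, for every $i$,

$$\frac\gamma m\bigl(\|r\|-\langle r,\phi_i\rangle\bigr)\le\|r\|-\langle r,y_{i_l}\rangle\le2\delta t.$$

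By the choice of $\delta$, it follows that $\langle r,\phi_i\rangle\ge t-\gamma$. Hence $\langle r,y_i\rangle\ge t-\gamma$ for every $i$. Together with (3.10), this proves that $q\in Q$.

*Step 3. The output has a large residual.* Let $x$ be the output, and let $p=TP_Cx$, where $P_C$ is the metric projection onto $C$. Choose $i_N$ to maximize $\langle p,y_i\rangle$ among the $m-n$ unused indices. We have

$$\sum_i\langle p,y_i\rangle=m\langle p,\bar\phi\rangle\ge-m\gamma,$$

and each term is at most $L$. Thus

$$\langle p,y_{i_N}\rangle\ge-\frac{m\gamma+nL}{m-n}\ge-2\gamma(1+L).$$

Since $\|y_{i_N}\|\le1$, we conclude that

$$\operatorname{res}(x)\ge\operatorname{dist}(p,Q)\ge\sigma-N\gamma-2\gamma(1+L).$$

Let $\gamma\to0$ and then $\eta\to\omega(\mathcal T)$. □

**Theorem 3.5** *For every reflexive space $E$ and every nonempty bounded family $\mathcal T$ of operators $H\to E$,*

$$\lim_{n\to\infty}\sqrt n\,\varepsilon_n(\mathcal T)=\omega(\mathcal T).$$

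*Algorithm 3.1 with $x_0=0$ attains this limit. In particular, $\varepsilon_n(\mathcal T)=o(n^{-1/2})$ if and only if $\omega(\mathcal T)=0$.*

*Proof* By Lemma 3.2 with $R=1$, the queries of Algorithm 3.1 satisfy $\|Tw_k\|\le2L$ on $\mathcal P(\mathcal T)$. So the algorithm is bounded. Now combine Theorems 3.3 and 3.4. □

*Remark 3.6* Take $\mathcal T=\{T\}$. The lower bound allows unlimited computation with $T$ and $A$. Algorithm 3.1 uses only $n$ evaluations of each resolvent and at most $n$ applications of each of $T$ and $T^*$. Thus complete prior knowledge of $T$, and in particular of $\|T\|$, cannot improve the coefficient of $n^{-1/2}$.

*Remark 3.7* Algorithm 3.1 is designed for the asymptotic statement. It needs $n$ in advance, it stores its correction vectors, and its exponents are not optimized. Its resolvent parameters are very large, although they play no role for feasibility problems.

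## 4 Applications

The split minimization problem asks for $x\in\operatorname{argmin}f$ with $Tx\in\operatorname{argmin}g$, where $f$ and $g$ are proper, convex and lower semicontinuous. It is the case $A=\partial f$, $B=\partial g$ of (1.1).

**Theorem 4.1** *Theorem 3.5 remains true if $\mathcal P(\mathcal T)$ is restricted to split minimization problems, or to split feasibility problems.*

*Proof* The upper bound passes to subclasses. The proof of Theorem 3.4 uses only normal cone operators, which are subdifferentials. □

From now on $H$ is infinite-dimensional. We write $\omega(E)$, $\omega_E(m,\delta)$ and $\varepsilon_n(E)$ when $\mathcal T$ consists of all operators of norm at most one. We say that $E$ *allows acceleration* if $\varepsilon_n(E)=o(n^{-1/2})$. By Theorem 3.5, this means that $\omega(E)=0$.

**Lemma 4.2** *Let $\eta>0$. Suppose that for every $m$ there are*

- *a finite-dimensional space $Y$ that embeds in $E$ with distortion arbitrarily close to $1$,*
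- *a unit vector $u\in Y$, and*
- *an operator $U:\ell_2^k\to Y$ with $\|U\|\le1$,*

*such that $\operatorname{wid}_m(U^*J_Yu)\ge\eta$. Then $\omega(E)\ge\eta$.*

*Proof* Fix $m$ and $\delta$, and let $0<\gamma<\delta$. Choose a linear map $\iota:Y\to E$ with $\|w\|\le\|\iota w\|\le(1+\gamma)\|w\|$. For $y\in J_Yu$, a norm-preserving extension of $y\circ\iota^{-1}$ belongs to $S(\iota u/\|\iota u\|,\delta)$.

Identify $\ell_2^k$ with a subspace of $H$, and let $P$ be the orthogonal projection onto it. For $T=\iota UP/(1+\gamma)$, the adjoint $T^*$ maps the extension to $U^*y/(1+\gamma)$. Hence $\omega_E(m,\delta)\ge\eta/(1+\gamma)$. Let $\gamma\to0$. □

**Theorem 4.3** *Every uniformly smooth space allows acceleration, and every reflexive space that allows acceleration is superreflexive. Consequently, a reflexive space has an equivalent norm that allows acceleration if and only if it is superreflexive.*

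*Proof* We have $\omega_E(1,\delta)\le\sup_u\operatorname{diam}S(u,\delta)$. This proves the first assertion. The last assertion follows from the first two and the renorming theorem recalled in Section 2.

Suppose that $E$ is not superreflexive. We show that $\omega(E)>0$. Let $\nu$ be as in Theorem 2.4, scaled so that $\nu(1,-1)=1$. For a finite string of real numbers, put

$$[f_1,\dots,f_k]=\nu(f_1,\,f_2-f_1,\dots,\,f_k-f_{k-1},\,-f_k).$$

This is a norm on each $\mathbb R^k$, and these spaces embed in $E$ with distortion arbitrarily close to $1$. Repeating an entry does not change the norm, and deleting an entry does not increase it.

Let $\varphi(k)=[1,0,\dots,1,0]$, with $k$ ones, and let $\varphi(0)=0$. Then $\varphi$ is nondecreasing, $\varphi(1)=1$ and $\varphi(k)\le k$. Writing the positive and negative parts of $c$ as integrals of indicators gives

$$[c_1,0,c_2,0,\dots,c_M,0]\le2\int_0^\infty\varphi\bigl(\#\{i:|c_i|>t\}\bigr)\,dt. \tag{4.1}$$

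Fix $m$ and put $k=2m$. We verify the hypothesis of Lemma 4.2 in two cases.

*Case I. There is $\kappa$ with $\varphi(l)\le\kappa l^{1/4}$ for all $l$.* If $\|c\|_2\le1$, then (4.1) is at most $2\kappa\int_0^1t^{-1/2}dt=4\kappa$. Take

$$Y=(\mathbb R^{2k},[\,\cdot\,]),\qquad u=(1,\dots,1),\qquad Uc=\frac{(c_1,0,\dots,c_k,0)}{4\kappa}.$$

By the deletion property, every coordinate functional belongs to $J_Yu$. Therefore $U^*J_Yu$ contains $e_i/(4\kappa)$ for each $i\le k$. The mean squared distance of $e_1,\dots,e_k$ from an $m$-dimensional subspace is at least $1/2$. So we may take $\eta=1/(4\sqrt2\,\kappa)$.

*Case II. The ratio $\varphi(l)/l^{1/4}$ is unbounded.* Choose $M$ at which this ratio exceeds all its earlier values, and so large that $\varphi(M)\ge2^{k+1}$. Then

$$\varphi(l)\le(l/M)^{1/4}\varphi(M)\qquad(l\le M). \tag{4.2}$$

Let $\lambda$ be a norming functional for $(1,0,\dots,1,0)\in\mathbb R^{2M}$. Denote its odd coordinates by $\lambda_1,\dots,\lambda_M$. They satisfy $\sum\lambda_i=\varphi(M)$ and $|\lambda_i|\le1$.

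Take

$$Y=(\mathbb R^{3M},[\,\cdot\,]),\qquad u=\frac{(1,1,0,\dots,1,1,0)}{\varphi(M)}.$$

Delete one of the first two entries in each triple, and then apply $\lambda$. Every such choice defines an element of $J_Yu$.

Arrange the indices $i$ in decreasing order of $|\lambda_i|$, and assign them cyclically to the $2^k$ vectors of $\{-1,1\}^k$. Let $\xi_i$ be the vector that receives $i$. Each sign vector receives at most $2^{1-k}M$ indices. The total weights $\sum|\lambda_i|$ received by two sign vectors differ by at most $1$. Hence each total weight is at least $2^{-k-1}\varphi(M)$.

For $a\in\ell_2^k$, put $c_i=\langle a,\xi_i\rangle$ and

$$U_0a=\frac{(c_1,-c_1,0,\dots,c_M,-c_M,0)}{\varphi(M)}.$$

Let $\|a\|_2=1$. Hoeffding's inequality gives $\#\{i:|c_i|>t\}\le4Me^{-t^2/2}$. By the triangle inequality, (4.1) and (4.2),

$$[U_0a]\le4\sqrt2\int_0^\infty e^{-t^2/8}\,dt<15.$$

On the other hand, the deletions can be chosen independently in the $M$ triples. Khintchine's inequality then gives

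$$\max_{y\in J_Yu}\langle U_0a,y\rangle\ge\frac{\sum_i|\lambda_i||c_i|}{\varphi(M)}\ge\frac12\cdot2^{-k}\sum_{\xi\in\{-1,1\}^k}|\langle a,\xi\rangle|\ge\frac14.$$

Every $m$-dimensional subspace of $\ell_2^k$ is orthogonal to some unit vector $a$. So $U=U_0/15$ and $\eta=1/60$ satisfy the hypothesis of Lemma 4.2. □

*Remark 4.4* In Theorem 4.3 the norm is chosen without knowledge of $T$, and this matters. For a given $T$, equip $E^*$ with the equivalent norm $(\|y\|^2+\|T^*y\|^2)^{1/2}$. For the corresponding norm on $E$, the parallelogram law gives $\operatorname{diam}T^*S(u,\delta)\le\sqrt{8\delta}$. Hence $\omega(\{T\})=0$ for this norm, whatever the reflexive space $E$.

**Corollary 4.5** *For reflexive $E$, the space $\ell_2(E)$ allows acceleration if and only if $E$ is uniformly smooth.*

*Proof* If $E$ is uniformly smooth, then so is $\ell_2(E)$.

Otherwise there is $\eta>0$ with the following property. For every $\delta>0$ there are unit vectors $u,e\in E$ and functionals $y_\pm\in S(u,\delta)$ with $\langle e,y_+-y_-\rangle\ge2\eta$.

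The $2^k$ functionals $k^{-1/2}(y_\pm,\dots,y_\pm,0,\dots)$ lie in one slice of depth $\delta$ of the dual ball of $\ell_2(E)$. Let $Tx=(x_1e,\dots,x_ke,0,\dots)$, where the $x_i$ are the coordinates of $x$ along $k$ orthonormal vectors. Then $T^*$ maps these functionals to the vertices of a cube of side at least $2\eta/\sqrt k$.

The mean squared distance of these vertices from an $m$-dimensional subspace is at least $\eta^2(1-m/k)$. Letting $k\to\infty$ gives $\omega(\ell_2(E))\ge\eta$. □

## 5 Examples

*Example 5.1* For $1<q<\infty$, let $E_q$ be $\ell_q$ with the norm $\|v\|_q+\|v\|_\infty$. None of these norms is smooth. We show that $E_q$ allows acceleration exactly when $q<2$.

Let $q<2$ and $1/q+1/q'=1$. Every $y\in S(u,\delta)$ has the form $y'+y''$, with $\|y'\|_{q'}\le1$ and $\|y''\|_1\le1$. Since $\|u\|_q\ge1/2$, the part $y'$ lies in a fixed slice of the unit ball of $\ell_{q'}$, of depth $2\delta$. By Clarkson's inequality, this slice has diameter $O(\delta^{1/q'})$.

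Now let $\|T\|\le1$, and suppose that $m$ of the vectors $T^*e_i$ have norm greater than $s$. For suitable signs,

$$s\sqrt m<\Bigl\|\sum\pm T^*e_i\Bigr\|\le m^{1/q'}.$$

So fewer than $m$ of these vectors have norm greater than $m^{1/2-1/q}$. Approximate by their span together with one vector $T^*y'$. This gives

$$\omega_{E_q}(m,\delta)\le m^{1/2-1/q}+O(\delta^{1/q'}).$$

By Theorem 3.3, $\varepsilon_n(E_q)=O(n^{-1/2-c})$ for some $c=c(q)>0$.

Let $q\ge2$. Take $Y$ to be the span of the first $k$ coordinate vectors, $u$ the normalized constant vector, and $U=I/2$. Then $J_Yu$ contains $y'+e_i$ for all $i\le k$, where $y'$ norms $u$ in $\ell_q$. Hence

$$\operatorname{wid}_m(U^*J_Yu)\ge\tfrac12\sqrt{1-(m+1)/k}.$$

Lemma 4.2 gives $\omega(E_q)\ge1/2$.

*Example 5.2* Let $E$ be the $\ell_2$-sum, over the integers $l\ge2$, of copies of $\ell_2$ with the norms $\|v\|_2+\|v\|_l$. These norms are smooth and have a common modulus of uniform convexity. So $E$ is smooth, uniformly convex and isomorphic to a Hilbert space, and every query has a unique reply.

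The spaces $Y$ of Example 5.1 with $q=2$ embed in $E$ with distortion arbitrarily close to $1$. Therefore

$$\varepsilon_n(E)\ge\frac1{2\sqrt{n+1}}\qquad\text{for every } n.$$

Thus uniform convexity and smoothness, the usual hypotheses for metric resolvents, do not guarantee that acceleration is possible.

## 6 Conclusion

For deterministic algorithms with bounded queries and unrestricted resolvent parameters, the optimal residual of the SCNPP in a reflexive space is $(\omega+o(1))n^{-1/2}$. One inertial self-adaptive algorithm attains it without prior knowledge of the operator or of the geometry of the space. The constant $\omega$ decides whether acceleration is possible. Its vanishing for some equivalent norm, over all operators of norm at most one from an infinite-dimensional Hilbert space, characterizes superreflexivity.

Two questions remain open here. When $\omega=0$, estimate (3.5) need not give the exact order of $\varepsilon_n$. We also do not know for which spaces queries of unbounded size can beat the bound of Theorem 3.4.
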